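\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}

\title{\bf An Additive Law for the Optimal Error of\\ Social Learning with Uncertain Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how reliably a network can identify the state of the world when each agent knows its statistical models only through finitely many labeled samples. For any number of agents, any alphabet sizes, any amounts of evidence and any finite time, the optimal worst-case error exponent is given, up to universal constant factors, by explicit sums with one term per agent. The result also covers networks that do not know which of their agents are informative. A push-sum rule attains this exponent over time-varying directed graphs once the network has mixed. In particular, one labeled sample per hypothesis is worthless in the worst case however many agents cooperate, while two suffice on any finite alphabet in a large enough network. In contrast, for any fixed amount of evidence, the uncertain likelihood ratio can lead a growing network to the wrong hypothesis with probability tending to one.
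\end{abstract}

\section{Introduction}

In non-Bayesian social learning, agents that cannot identify the state of the world alone do so by repeatedly combining private signals with their neighbors' beliefs~\cite{jad}. When the likelihoods are known, the benefit of cooperation is well understood. The learning rate is a weighted sum of Kullback--Leibler divergences, one per agent~\cite{nou,ljs}, and even the subexponential cost of decentralization has been computed~\cite{csms}.

Uribe, Hare, Kaplan and Jadbabaie~\cite{src,hare} removed the assumption of known likelihoods. In their setting, agent $j$ sees only a histogram $Z^j_\theta$ of $R^j_\theta$ draws from its model $p^j_\theta$ of hypothesis $\theta$. They introduced the uncertain likelihood ratio and proved that, over time-varying directed graphs, the resulting log-beliefs converge to
\begin{equation}\label{eq:ulr}
L(\theta)=\frac1m\sum_{j=1}^m\log\frac{\pi(p^j_{\theta^*}\mid Z^j_\theta)}{\pi(p^j_{\theta^*})}.
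\end{equation}
Here $\theta^*$ is the true state, $\pi$ is the uniform density on the simplex, and $\pi(\cdot\mid Z)$ is the posterior density. They left open how uncertainty affects the non-asymptotic performance of the network.

The dice of~\cite{src} illustrate what is at stake. Each of a million agents owns two labeled dice, unrelated to the dice of the other agents, and may roll each of them a few times. Then the same label is selected for everyone, and each agent rolls the corresponding die without seeing the label. A single agent can do little better than guess. Can the group find the label, and how many agents make up for a missing roll? We ask what replaces the sum of divergences when evidence is finite.

Earlier results concern the regime in which evidence is plentiful. Social machine learning~\cite{sml} guarantees consistency when training sets are large relative to the complexity of the classifiers. The exponents of~\cite{gut,hzt} let training and test lengths grow together. The closest results are for one agent, where the problem is called likelihood-free hypothesis testing. Gerber and Polyanskiy~\cite{gp} and Gerber, Han and Polyanskiy~\cite{ghp} determined its sample complexity for equal training sizes, the latter at every confidence level. Kumar, Pote and Scarlett~\cite{kps} treated unequal training sizes at constant error probability. The related two-sample problem is studied in~\cite{bv,dgkpp}. These theorems say when one agent succeeds. They do not measure the contribution of an agent far below that threshold, which is the typical agent in our question.

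Our contributions are the following. We find the contribution of every agent, from zero evidence upward, and prove that contributions add. The lower bound holds even for centralized rules, and a distributed rule matches it up to universal constants in the exponent. The agents need only know a convex constraint on their separations, such as a quantitative form of global identifiability. We deduce a necessary and sufficient condition for an infinite society to learn. We also show that~\eqref{eq:ulr} can fail to identify the true state, whichever density $\pi$ is used.

\medskip\noindent\textbf{Notation:} Agents are indexed by $i,j$, time by $k$, and symbols by $s$. We write $\TV$ for total variation distance and $a_+=\max\{a,0\}$. The letters $c,C$ denote positive universal constants, which may change between occurrences unless they are numbered. We write $a\asymp b$ if $cb\le a\le Cb$.

\section{Problem Formulation, Algorithm, and Results}

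There are $m$ agents and a finite set $\Theta$ of at least two hypotheses. Agent $i$ has an alphabet of $M_i\ge2$ symbols and unknown distributions $p^i_\theta$, $\theta\in\Theta$, on it. Its evidence about $\theta$ consists of $R^i_\theta\ge0$ independent draws from $p^i_\theta$. A histogram is equivalent, since the agent can list its contents in random order. By time $k$, the agent has also seen $k$ independent signals from $p^i_{\theta^*}$. All draws are independent, and no relation is assumed between the models of different agents.

To describe what is known about identifiability, fix a nonempty compact convex set $K(\theta|\theta')\subseteq[0,1/64]^m$ for each ordered pair of distinct hypotheses.

\begin{assumption}\label{as:id}
For every $\theta\ne\theta^*$ there is $x\in K(\theta|\theta^*)$ such that $\TV(p^i_\theta,p^i_{\theta^*})^2\ge x_i$ for all $i$.
\end{assumption}

A single point $K=\{(\varepsilon_1^2,\dots,\varepsilon_m^2)\}$ specifies a separation for each agent. The constraint $\sum_ix_i\ge\Delta$ says that the network can distinguish the hypotheses, without saying which agents can.

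Agents communicate over directed graphs $\mathcal G_k$ that do not depend on the data. Let $d^j_k$ be the out-degree of $j$, and let $N^i_k$ consist of $i$ and its in-neighbors. Put $[A_k]_{ij}=1/(d^j_k+1)$ for $j\in N^i_k$, and $[A_k]_{ij}=0$ otherwise.

\begin{assumption}\label{as:graph}
For some $B\ge1$, the union of $\mathcal G_{lB},\dots,\mathcal G_{(l+1)B-1}$ is strongly connected for every $l\ge0$.
\end{assumption}

Let $k_{\rm mix}$ be the least integer such that, in every product of at least $k_{\rm mix}$ consecutive matrices $A_k$, the entries of each row are positive and within a factor $2$ of one another. It is finite by Lemma~\ref{lem:mix} below.

We now define the worth of an agent for refuting $\theta$ when $\theta'$ is true. With $R=R^i_\theta$, $R'=R^i_{\theta'}$ and $M=M_i$, let
\begin{equation}\label{eq:sizes}
\begin{gathered}
n=\min\{R,k\},\qquad w=\min\{R,R'+k\},\qquad H=\min\{R+R'+k,M\},\\
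v=\frac{n\,(w-1)_+\,H}{M^2},\qquad J^i_k(\theta|\theta';x)=\min\{nx,\;vx^2\}.
\end{gathered}
\end{equation}
For the network, set
\begin{equation}\label{eq:I}
\cJ_k(\theta|\theta')=\min_{x\in K(\theta|\theta')}\sum_{i=1}^mJ^i_k(\theta|\theta';x_i),\qquad
\cI_k=\min_{\theta\ne\theta'}\max\{\cJ_k(\theta|\theta'),\cJ_k(\theta'|\theta)\}.
\end{equation}

The algorithm runs in stages that begin at times $t=2,4,8,\dots$. At time $t$, agent $i$ computes a positive surrogate likelihood $\ell^i_t(\theta|\theta')$ for each ordered pair from its own data. It is defined in~\eqref{eq:ell}. The agent sets $y^i_t=1$ and $z^i_t=\log\ell^i_t(\theta|\theta')$, and for $t\le k<2t$ it iterates
\begin{equation}\label{eq:alg}
y^i_{k+1}=\sum_{j\in N^i_k}\frac{y^j_k}{d^j_k+1},\qquad
z^i_{k+1}=\sum_{j\in N^i_k}\frac{z^j_k}{d^j_k+1}.
\end{equation}
Before resetting these variables at time $2t$, it stores the belief
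\[
\mu^i_k(\theta|\theta')=\exp\Big(\frac{m\,z^i_{2t}}{2\,y^i_{2t}}\Big),\qquad 2t\le k<4t.
\]
Decisions use deterministic numbers $\Gamma_t(\theta|\theta')$, defined in~\eqref{eq:tune}. Order each pair of hypotheses so that $\Gamma_t(\theta|\theta')\ge\Gamma_t(\theta'|\theta)$. The agent discards $\theta$ if $\mu^i_k(\theta|\theta')\le e^{-\Gamma_t(\theta|\theta')/2}$, and discards $\theta'$ otherwise. Its decision $\hat\theta^i_k$ is the hypothesis that survives all comparisons, or an arbitrary one if none survives.

\begin{remark}
The tuning uses the sets $K$, the alphabet sizes and the amounts of evidence. It uses neither the graphs nor the models. A message contains $O(|\Theta|^2)$ numbers, whatever the alphabet sizes.
\end{remark}

\begin{theorem}\label{thm:main}
There are universal constants $c,C>0$ with the following properties.
\begin{enumerate}
\item[(a)] Let $\hat\theta$ be any randomized function of the evidence and the first $k$ signals of all agents. There are a state and models satisfying Assumption~\ref{as:id} for which
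\[
\Pp(\hat\theta\ne\theta^*)\ge\tfrac12\Big(1-\sqrt{1-e^{-C\cI_k}}\Big)\ge\tfrac14e^{-C\cI_k}.
\]
\item[(b)] Under Assumptions~\ref{as:id} and~\ref{as:graph}, for every agent $i$ and every $k\ge4\max\{k_{\rm mix},2\}$,
\[
\Pp(\hat\theta^i_k\ne\theta^*)\le(|\Theta|-1)\,e^{-c\cI_k}.
\]
Moreover, for every $\theta\neq\theta^*$,
\[
\E\,\mu^i_k(\theta|\theta^*)\le e^{-c\cJ_k(\theta|\theta^*)},\qquad \E\big[1/\mu^i_k(\theta^*|\theta)\big]\le1.
\]
The last inequality does not need Assumption~\ref{as:id}.
\end{enumerate}
\end{theorem}

Thus $\cI_k$ is the optimal error exponent, up to constants that depend on no parameter of the problem. To read the formula, write $x=\varepsilon^2$. With abundant evidence, an agent contributes $k\varepsilon^2$, as it would with known models. With abundant signals, its contribution saturates at
\begin{equation}\label{eq:sat}
\min\{R\varepsilon^2,\;R(R-1)\varepsilon^4/M\},
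\end{equation}
a value reached once $k\ge\max\{R,M\}$. Scarce evidence therefore counts by the \emph{pair} of samples. Finally, by Markov's inequality, a belief in the true hypothesis is below $\alpha$ with probability at most $\alpha$, whatever the models are.

\section{Single-Agent Inference with Uncertain Models}\label{sec:single}

We first explain why a new surrogate likelihood is needed. Averaging over agents removes the noise in~\eqref{eq:ulr}, but it does not remove the bias.

\begin{proposition}\label{prop:fail}
Let the alphabets be binary, let $R^j_\theta=R\ge1$ for all $j,\theta$, and let $\pi$ be any positive density on $(0,1)$. For all but finitely many $p^*\in(0,1)$, there are $p$ arbitrarily close to $p^*$ with the following property. If every agent has the Bernoulli models $p^j_{\theta^*}=p^*$ and $p^j_\theta=p$, then $\Pp(L(\theta)>L(\theta^*))\to1$ exponentially fast in $m$.
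\end{proposition}

\begin{proof}
Let $b_z=\int a^z(1-a)^{R-z}\pi(a)\,da$. A summand of~\eqref{eq:ulr} equals $Z\log p^*+(R-Z)\log(1-p^*)-\log b_Z$. For $Z\sim\mathrm{Bin}(R,p)$, its mean is
\[
Rp\log p^*+R(1-p)\log(1-p^*)-G(p),
\]
where $G$ is a polynomial that does not depend on $p^*$. The derivative in $p$ at $p=p^*$ is $R\log\frac{p^*}{1-p^*}-G'(p^*)$. This is analytic in $p^*$ and diverges at both endpoints, so it has finitely many zeros. For any other $p^*$, moving $p$ slightly in the appropriate direction increases the mean. Then $L(\theta)-L(\theta^*)$ is an average of bounded i.i.d.\ variables with positive mean, and Hoeffding's inequality applies.
\end{proof}

The same polynomial obstruction appears in the theory of sample-based proper losses~\cite{fkw}. In the rest of this section we fix one agent and one ordered pair $(\theta,\theta')$, and use the notation~\eqref{eq:sizes}.

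\subsection{The Surrogate Likelihood}

The construction combines three known devices: testing with a learned classifier~\cite{ghp}, rescaling symbols by an independent sample~\cite{dk}, and two-sample testing by betting~\cite{sr}. It has a parameter $u\ge0$. If $u=0$, set $\ell=1$ and interpret $u^2/v$ as $0$. This is the only choice allowed when $v=0$.

Suppose $u,v>0$, so that $n\ge1$ and $w\ge2$. Form two lists. The list $(a_j)$ holds the $R$ draws of evidence about $\theta$. The list $(b_j)$ holds the $k$ signals, followed by the $R'$ draws of evidence about $\theta'$. Put $n_1=\lceil n/4\rceil$ and $w_1=\lceil w/4\rceil$, so that $n_1\le w_1$ and $n_1+w_1\le w$. Divide the lists as follows.
\begin{itemize}
\item Reserve the first $n_1$ entries of each list for testing.
\item Let $(X_s)$ and $(Y_s)$ be the histograms of the next $w_1$ entries of $(a_j)$ and $(b_j)$, respectively.
\item Let $(F_s)$ be the histogram of the $h_1\ge0$ remaining entries of the longer list, breaking a tie arbitrarily.
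\end{itemize}
If the longer list has length $N$, then $h_1+1\ge(N-1)/2\ge N/4$. Hence $H_1=\min\{h_1+1,M\}$ is at least $H/8$. With $\kappa=1/1000$, define
\[
T=\frac{n_1w_1}{uM},\qquad t_s=T\Big(1+\frac{H_1F_s}{h_1+1}\Big),\qquad f(s)=\frac{Y_s-X_s}{Y_s+X_s+t_s},
\]
and
\begin{equation}\label{eq:ell}
\ell(\theta|\theta')=\prod_{j=1}^{n_1}\frac1{1+\kappa\,(f(b_j)-f(a_j))}.
\end{equation}

\begin{lemma}\label{lem:score}
There are universal constants $c_1,C_1>0$ such that, for all models and all $0\le u\le c_1\min\{n,v\}$, the following hold.
\begin{enumerate}
\item[(i)] If $\theta^*=\theta$, then $\E[1/\ell]=1$.
\item[(ii)] If $\theta^*=\theta'$ and $x=\TV(p_\theta,p_{\theta'})^2$, then $\E\,\ell\le\exp(-c_1ux+C_1u^2/v)$.
\end{enumerate}
\end{lemma}

Two features of (ii) matter for networks. It has no prefactor and no exceptional event, so it can be multiplied over arbitrarily many agents. Its exponent is also affine in $x$, so a few informative agents can compensate for many uninformative ones.

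\subsection{Moments of the Surrogate Likelihood}

We use the negative association of multinomial counts~\cite{jp}: if the nonnegative functions $\psi_s$ are all nondecreasing or all nonincreasing, then $\E\prod_s\psi_s(X_s)\le\prod_s\E\psi_s(X_s)$.

\begin{lemma}\label{lem:huber}
Let $(X_s)$ be multinomial with $\E X_s\le\nu_s\le\tau_s$ and $\tau_s>0$. Let $g_s(z)=\min\{|z|,z^2/\tau_s\}$. If $0\le\lambda_s\le1/16$ for all $s$, then
\[
\log\E\exp\Big(\sum_s\lambda_sg_s(X_s-\E X_s)\Big)\le C\sum_s\lambda_s\nu_s/\tau_s.
\]
\end{lemma}

\begin{proof}
Write $g_s(z)=g_s(z_+)+g_s((-z)_+)$. By Cauchy--Schwarz and negative association, the expectation is at most $\prod_s\E e^{2\lambda_sg_s(X_s-\E X_s)}$. Fix $s$, drop the index, and put $Z=X-\E X$. The binomial moment generating function and convexity give, for $0<a\le1$,
\[
\E\cosh(aZ)-1\le e^{\nu a^2}-1\le\frac\nu\tau\big(e^{\tau a^2}-1\big).
\]
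For $y\ge1$, take $a=\frac12\min\{1,\sqrt{y/\tau}\}$. Then $\tau a^2\le y/4$, and $g(Z)>y$ implies $a|Z|>y/2$. Therefore
\[
\Pp(g(Z)>y)\le\frac\nu\tau\cdot\frac{e^{y/4}-1}{\cosh(y/2)-1}\le C\frac\nu\tau e^{-y/4}.
\]
Also $\int_0^1\Pp(g(Z)>y)\,dy\le\E g(Z)\le\nu/\tau$. Since $2\lambda\le1/8$, it follows that
\[
\E e^{2\lambda g(Z)}=1+\int_0^\infty2\lambda e^{2\lambda y}\,\Pp(g(Z)>y)\,dy\le1+C\lambda\nu/\tau.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:score}]
Assume $u>0$. The entries $b_1,\dots,b_{n_1}$ are signals. If $\theta^*=\theta$, all reserved entries are i.i.d.\ and independent of $f$, which proves (i).

For (ii), the two lists have laws $p=p_\theta$ and $q=p_{\theta'}$. Put
\[
d_s=w_1(q_s-p_s),\quad\nu_s=w_1(q_s+p_s),\quad\tau_s=\nu_s+t_s,\quad\bar f_s=\frac{d_s}{\tau_s},\quad\sigma_s=\frac{d_s^2}{\tau_s},
\]
and let $\sigma=\sum_s\sigma_s$ and $\lambda=\kappa n_1/w_1\le\kappa$.

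\emph{Step 1: the reserved entries.} We have $|f|\le1$, and $(1+y)^{-1}\le1-y+2y^2$ for $|y|\le1/2$. Hence
\begin{equation}\label{eq:s1}
\E[\ell\mid X,Y,F]\le\exp\Big(-\lambda\sum_s\big[d_sf(s)-4\kappa\nu_sf(s)^2\big]\Big).
\end{equation}

\emph{Step 2: linearization.} Let
\[
\delta_s=|X_s-w_1p_s|+|Y_s-w_1q_s|,\qquad\rho_s=\min\{1,\delta_s/\tau_s\},\qquad G_s=\frac{\nu_s}{\tau_s}\delta_s\rho_s.
\]
Drop the index $s$ for the moment. The definition of $f$ gives the identity
\begin{equation}\label{eq:ident}
\tau f=(Y-X)-f\,(X+Y-\nu).
\end{equation}
Subtracting $d$ and using $|f|,|\bar f|\le1$, we obtain $|f-\bar f|\le2\rho$. Multiplying~\eqref{eq:ident} by $\bar f$ and using $|\bar f|\le\nu/\tau$, we obtain
\[
df\ge\bar f(Y-X)-|\bar f||f|\delta\ge\bar f(Y-X)-\bar f^2\delta-2G.
\]
The term $\bar f^2\delta$ is at most $d^2/(4\tau)$ if $\delta\le\tau/4$, and at most $4G$ otherwise. Furthermore,
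\[
\nu f^2\le2\nu\bar f^2+8\nu\rho^2\le2d^2/\tau+8G.
\]
Restoring the index and combining these bounds,
\begin{equation}\label{eq:s2}
d_sf(s)-4\kappa\nu_sf(s)^2\ge\bar f_s(Y_s-X_s)-\sigma_s/2-7G_s.
\end{equation}

\emph{Step 3: the histograms $X$ and $Y$.} Condition on $F$. The variable $W=\sum_s\bar f_s(Y_s-X_s)$ is a sum of $2w_1$ independent terms in $[-1,1]$. Their means add up to $\sigma$, and their second moments add up to $\sum_s\nu_s\bar f_s^2\le\sigma$. Since $e^{-y}\le1-y+y^2$ on $[-1,1]$,
\[
\E[e^{-2\lambda W}\mid F]\le e^{-2\lambda\sigma+4\lambda^2\sigma}.
\]
In the notation of Lemma~\ref{lem:huber},
\[
G_s=\frac{\nu_s}{\tau_s}g_s(\delta_s)\le\frac{4\nu_s}{\tau_s}\big[g_s(X_s-\E X_s)+g_s(Y_s-\E Y_s)\big].
\]
Apply that lemma to the independent histograms $X$ and $Y$, with $\lambda_s=56\lambda\nu_s/\tau_s\le1/16$. This gives
\[
\log\E\big[e^{14\lambda\sum_sG_s}\mid F\big]\le C\lambda\sum_s\nu_s^2/\tau_s^2.
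\]
By~\eqref{eq:s1},~\eqref{eq:s2} and Cauchy--Schwarz, there is a universal $C_2$ such that
\begin{equation}\label{eq:s3}
\log\E[\ell\mid F]\le-\frac{\lambda\sigma}4+C_2\lambda\sum_s\frac{\nu_s^2}{\tau_s^2}.
\end{equation}

\emph{Step 4: the histogram $F$.} Since $v\le nw/M$, the restriction on $u$ implies $T\ge1/(16c_1)$ and $TM\ge w_1/(4c_1)$. Choose $c_1\le\kappa/8$ small enough that $T\ge16C_2$ and $TM\ge w_1$.

Let $r\in\{p,q\}$ be the law of the longer list, and let $\psi_s=\min\{1,4w_1^2r_s^2/t_s^2\}$. We have $0\le\nu_s-|d_s|\le2w_1r_s$ and $\tau_s\ge t_s\ge T$. Hence $\nu_s^2/\tau_s^2\le2\psi_s+2\sigma_s/T$, and~\eqref{eq:s3} yields
\begin{equation}\label{eq:s4}
\log\E[\ell\mid F]\le-\frac{\lambda\sigma}8+2C_2\lambda\sum_s\psi_s.
\end{equation}
For every value of $F$, we have $\sum_st_s\le T(M+H_1)\le2TM$. By Cauchy--Schwarz,
\[
\sigma\ge\frac{(\sum_s|d_s|)^2}{\sum_s\tau_s}\ge\frac{4w_1^2x}{2w_1+2TM}\ge\frac{w_1^2x}{TM}.
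\]
Each $\psi_s$ lies in $[0,1]$ and is nonincreasing in $F_s$. Negative association therefore gives
\[
\log\E e^{2C_2\lambda\sum_s\psi_s}\le C\lambda\sum_s\E\psi_s.
\]
Moreover, $t_s^2\ge T^2H_1(F_s+1)/(h_1+1)$, and $\E[1/(F_s+1)]\le1/((h_1+1)r_s)$ when $r_s>0$. Thus $\sum_s\E\psi_s\le4w_1^2/(T^2H_1)$. Averaging over $F$ in~\eqref{eq:s4}, we conclude that
\[
\log\E\,\ell\le-\frac{\lambda w_1^2x}{8TM}+\frac{C\lambda w_1^2}{T^2H_1}
=-\frac\kappa8ux+C\kappa\frac{u^2M^2}{n_1w_1H_1}.
\]
Finally, $n_1w_1H_1/M^2\ge v/128$, which proves (ii).
\end{proof}

\subsection{Least Informative Models}

For the converse we use Paninski's paired perturbation~\cite{pan}, hidden among heavy symbols as in~\cite{cdvv,bv}. The usual Poisson approximation is not suitable here, because its errors would accumulate over the agents. We work with exact sample sizes instead.

\begin{lemma}\label{lem:hard}
Let $M\ge2$, $h\ge1$ and $H=\min\{h,M\}$. There are jointly distributed random models $r$ and $q_\varepsilon$, $0\le\varepsilon\le1/8$, on $M$ symbols, with all masses at most $3/4$ and with $\TV(r,q_\varepsilon)\ge\varepsilon$ surely, that have the following property.

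Take $h$ draws, independent given the models. Under $P$, a specified set of $w_0$ draws comes from $q_\varepsilon$, and the rest come from $r$. Under $P'$, a further specified set of $n_0$ draws comes from $q_\varepsilon$ in place of $r$. The laws of the draws, averaged over the models, satisfy
\[
D_{KL}(P\|P')\le Cn_0\min\Big\{\varepsilon^2,\ \frac{(w_0+n_0-1)_+H\varepsilon^4}{M^2}\Big\}.
\]
\end{lemma}

\begin{proof}
Group the symbols into $N=\lfloor M/2\rfloor\ge M/3$ blocks of two, giving any leftover symbol mass zero. A draw consists of a block and a sign $\pm1$.

If $N<6h$, call every block \emph{light} and give it mass $1/N$. Otherwise, choose $2h$ \emph{heavy} blocks uniformly at random and give each mass $1/(4h)$. The other blocks are light and have mass $1/(2(N-2h))$. Both models use these block masses. In both cases, every block has mass at most $3/H$, and every light block has mass at most $3/M$.

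Under $r$, signs are fair. Under $q_\varepsilon$, signs are fair in heavy blocks and have mean $\beta\xi_j$ in a light block $j$, where $\beta=4\varepsilon\le1/2$ and the $\xi_j$ are independent fair signs. Light blocks carry at least half the mass, so $\TV(r,q_\varepsilon)\ge\beta/4=\varepsilon$. No symbol has mass above $3/4$.

Call the $n_0$ further draws \emph{contested}. First reveal the blocks of all draws and the signs of the uncontested ones. These data have the same law under $P$ and $P'$. Then reveal the contested signs one at a time. Under $P$, the next sign is conditionally fair. Let $\eta$ be its conditional mean under $P'$. Then $|\eta|\le\beta$, and this sign contributes $\E_P[-\frac12\log(1-\eta^2)]\le\E_P\eta^2$ to the chain rule for $D_{KL}(P\|P')$.

Let $j$ be the block of this draw. Let $S$ be the sum of the revealed signs in block $j$ among the draws that $P'$ takes from $q_\varepsilon$. Given a heavy set that does not contain $j$, the posterior mean of $\xi_j$ is $\tanh(S\operatorname{artanh}\beta)$. Therefore
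\begin{equation}\label{eq:eta}
|\eta|\le2\beta^2|S|\;P'(j\text{ is light}\mid\text{revealed data}).
\end{equation}

We claim that the last probability is at most $CH/M$ whenever $S\ne0$. If $N<6h$, then $H/M\ge1/18$ and the claim is trivial. Otherwise $H=h$. Since $S\neq0$, block $j$ contains $l\ge2$ draws. Take a heavy set that does not contain $j$. At least $h$ of its blocks contain no draw. Replace one of these by $j$. Only the factor of block $j$ changes in the likelihood of the revealed data, and the ratio of the old likelihood to the new one is at most
\[
\Big((1+\beta)\frac{2h}{N-2h}\Big)^l\le\Big(\frac{9h}{2N}\Big)^l\le\Big(\frac{9h}{2N}\Big)^2.
\]
Each new heavy set arises from at most $N$ old ones. By double counting, the posterior odds that $j$ is light are at most $(N/h)(9h/(2N))^2\le Ch/M$. This proves the claim.

At most $\bar w=w_0+n_0-1$ draws enter $S$. Expand $S^2$ and condition on the models. A diagonal term requires two draws in the same block. An off-diagonal term has nonzero mean only through three draws in the same light block. Hence
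\[
\E_PS^2\le\frac{3\bar w}H+\frac{9\bar w^2\beta^2}{M^2}.
\]
With $y=\beta^2\bar wH/M^2$, inequality~\eqref{eq:eta} gives $\E_P\eta^2\le C\beta^2(y+y^2)$. Together with $\eta^2\le\beta^2$, this yields $\E_P\eta^2\le C\beta^2\min\{1,y\}$. Summing over the contested draws completes the proof.
\end{proof}

\section{Optimal Error of Social Learning with Uncertain Models}

We now combine the agents. We need one standard fact about push-sum weights, which shows that $k_{\rm mix}<\infty$.

\begin{lemma}[Corollary 2 in~\cite{no}]\label{lem:mix}
Under Assumption~\ref{as:graph}, there are $C'>0$, $\gamma\in(0,1)$ and stochastic vectors $\phi_k$ with entries at least $m^{-mB-1}$ such that $|[A_k\cdots A_t]_{ij}-\phi^i_k|\le C'\gamma^{k-t}$ for all $i,j$ and $k\ge t\ge0$.
\end{lemma}

The parameters are chosen by a saddle-point argument, in the spirit of~\cite{gjn}. Fix a stage $t$ and an ordered pair $(\theta,\theta')$. Let $n_j,v_j$ be the quantities~\eqref{eq:sizes} for agent $j$ at time $t$. The agents use parameters $u_j$ that attain
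\begin{equation}\label{eq:tune}
\Gamma_t(\theta|\theta')=\max_{0\le u_j\le c_1\min\{n_j,v_j\}}\ \min_{x\in K(\theta|\theta')}\ \sum_{j=1}^m\Big(\frac{c_1}4u_jx_j-C_1\frac{u_j^2}{v_j}\Big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
The objective in~\eqref{eq:tune} is concave in $u$ and affine in $x$, and both domains are compact and convex. By the minimax theorem, the maximum and minimum can be exchanged. For given $x$, take $u_j=c_3\min\{n_j,v_jx_j\}$ with $c_3=\min\{c_1,c_1/(8C_1)\}$. The $j$th term is then at least $c_1u_jx_j/8$. Hence $\Gamma_t\ge c\cJ_t$.

Let $t$ be the stage with $2t\le k<4t$. Then $t\ge\max\{k_{\rm mix},2\}$. Replacing $k$ by $t$ reduces each of $n,w,H$ by a factor of at most $4$, and preserves the condition $w\ge2$. It follows that $\cJ_t\ge\cJ_k/128$, so
\begin{equation}\label{eq:gam}
\Gamma_t(\theta|\theta')\ge c\,\cJ_k(\theta|\theta').
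\end{equation}

Unrolling~\eqref{eq:alg} gives
\[
\mu^i_k(\theta|\theta')=\prod_{j=1}^m\ell^j_t(\theta|\theta')^{\omega_j},\qquad
\omega_j=\frac m2\cdot\frac{[A_{2t-1}\cdots A_t]_{ij}}{\sum_l[A_{2t-1}\cdots A_t]_{il}}\in\Big[\frac14,1\Big].
\]
The weights are deterministic and the factors are independent. If $\theta^*=\theta$, Jensen's inequality and Lemma~\ref{lem:score}(i) give $\E[1/\mu^i_k(\theta|\theta')]\le1$. If $\theta^*=\theta'$, take $x$ from Assumption~\ref{as:id}. Jensen's inequality and Lemma~\ref{lem:score}(ii) give
\[
\log\E\,\mu^i_k(\theta|\theta')\le\sum_j\omega_j\Big(-c_1u_jx_j+C_1\frac{u_j^2}{v_j}\Big)\le-\Gamma_t(\theta|\theta').
\]
With~\eqref{eq:gam}, this proves both statements about beliefs.

Whichever member of a pair is true, Markov's inequality shows that the comparison discards it with probability at most $\exp(-\frac12\max\{\Gamma_t(\theta|\theta'),\Gamma_t(\theta'|\theta)\})\le e^{-c\cI_k}$. If $\theta^*$ wins its $|\Theta|-1$ comparisons, it is the only survivor. A union bound completes the proof.
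\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let the pair $\theta,\theta'$ attain $\cI_k$. Let $x$ and $x'$ attain $\cJ_k(\theta|\theta')$ and $\cJ_k(\theta'|\theta)$. For each of these two states we draw the models at random, independently across agents, using Lemma~\ref{lem:hard}. Every other hypothesis is assigned a fixed point mass. Its evidence is then deterministic, and its distance from the true model is at least $1/4$, so it satisfies Assumption~\ref{as:id}.

Fix agent $i$, and write $R=R^i_\theta$, $R'=R^i_{\theta'}$, $J=J^i_k(\theta|\theta';x_i)$ and $J'=J^i_k(\theta'|\theta;x'_i)$. Use Lemma~\ref{lem:hard} with $h=R+R'+k$. (If $h=0$, use the models for $h=1$; the agent has no relevant data.) Let $P^i_\theta$ and $P^i_{\theta'}$ be the laws of the agent's data under the two states. We choose the models and a third law $P^i_0$ so that
\begin{equation}\label{eq:three}
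D_{KL}(P^i_0\|P^i_\theta)+D_{KL}(P^i_0\|P^i_{\theta'})\le C(J+J').
\end{equation}

\emph{Case 1: $k=0$, or $\min\{R,R'\}\ge\max\{k,2\}$.} By symmetry assume $R'\le R$. Under both states, put $p_\theta=r$ and $p_{\theta'}=q_\varepsilon$, where $\varepsilon^2=\max\{x_i,x_i'\}$. Let $P^i_0=P^i_\theta$. The two laws differ only in the source of the signals, so they coincide if $k=0$. Otherwise apply Lemma~\ref{lem:hard} with $w_0=R'$ and $n_0=k$. Here $w_0+n_0-1\le3(R'-1)$, while both $J$ and $J'$ have $n=k$ and $w\ge R'$. This gives~\eqref{eq:three}.

\emph{Case 2: all other agents.} Now $\min\{R,R'\}\le k$. Let $P^i_0$ take all $h$ draws from $r$. Under state $\theta'$, the data form two groups: $R$ draws from $p_\theta$ and $R'+k$ draws from $p_{\theta'}$. Give the smaller group the model $q_{\sqrt{x_i}}$, and the other group the model $r$. The smaller group has size $w$, and $w\le2n$ because $R\le k$ or $R'\le k$. Lemma~\ref{lem:hard} with $w_0=0$ and $n_0=w$ gives $D_{KL}(P^i_0\|P^i_{\theta'})\le CJ$. The symmetric construction under state $\theta$ gives $D_{KL}(P^i_0\|P^i_\theta)\le CJ'$.

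In both cases Assumption~\ref{as:id} holds surely. Let $P_0,P_\theta,P_{\theta'}$ be the products over all agents. Jensen's inequality under $P_0$ and~\eqref{eq:three} give, with the sum running over all values of the data,
\[
\mathsf a:=\sum\sqrt{P_\theta P_{\theta'}}\ge\exp\Big(-\tfrac12D_{KL}(P_0\|P_\theta)-\tfrac12D_{KL}(P_0\|P_{\theta'})\Big)\ge e^{-C\cI_k}.
\]
The two error probabilities of any rule add up to at least $1-\TV(P_\theta,P_{\theta'})\ge1-\sqrt{1-\mathsf a^2}$. Hence some state and some realization of the models give at least half this error.
\end{proof}

\begin{remark}
Neither Section~\ref{sec:single} nor the way the agents were combined requires them to have equal numbers of signals. This describes the effect of topology at all times when messages are unrestricted. Fix an agent $i$ and a time $k$, and let $k_j$ be the number of signals of agent $j$ that can have reached $i$ along time-respecting paths. The optimal exponent of agent $i$ is then, up to constants,~\eqref{eq:I} with $J^j_{k_j}$ in place of $J^j_k$. The lower bound is proved as above. For the upper bound, the agents forward their labeled data and agent $i$ uses $\omega_j=1$.
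\end{remark}

\section{Analysis of Explicit Networks}

In this section $\Theta=\{\theta_1,\theta_2\}$, and both ordered pairs use the same set $K$. Suppose first that every agent has $R$ draws per hypothesis, $M$ symbols, and separation $\varepsilon\le1/8$.

If $R\le1$, then $\cI_k=0$. The worst-case error is at least $1/2$ for every network size and every time. If $R\ge2$, then
\[
\cI_k\asymp m\,\min\{R,k\}\,\varepsilon^2\,\min\Big\{1,\ \frac{R\varepsilon^2\min\{R+k,M\}}{M^2}\Big\}.
\]
For $R=2$ and large $k$, error $\alpha\le1/8$ therefore needs, and is achieved by, order $M\varepsilon^{-4}\log(1/\alpha)$ agents. A related gap between one and two samples per source occurs when testing the average of non-identical distributions~\cite{gpsv}.

For a numerical comparison, take $M=R=2$ and coins with $p^j_{\theta^*}=0.8$ and $p^j_\theta=0.9$. With the uniform density in~\eqref{eq:ulr},
\[
\E[L(\theta)-L(\theta^*)]=2(0.1)\log4+2(0.09-0.16)\log2=0.26\log2>0.
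\]
A large network using the uncertain likelihood ratio thus prefers the false coin with high probability. On the same data, the error of the rule in Theorem~\ref{thm:main} decays exponentially in $m$.

For heterogeneous agents, we obtain an exact criterion.

\begin{corollary}
Consider infinitely many agents with separations $\varepsilon_i\le1/8$, and let $R_i=\max\{R^i_{\theta_1},R^i_{\theta_2}\}$. The first $m$ agents, waiting as long as they wish, can achieve worst-case error tending to zero as $m\to\infty$ if and only if
\[
\sum_{i=1}^\infty\min\Big\{R_i\varepsilon_i^2,\ \frac{R_i(R_i-1)\varepsilon_i^4}{M_i}\Big\}=\infty.
\]
\end{corollary}

\begin{proof}
Each $J^i_k$ is nondecreasing in $k$ and eventually equals~\eqref{eq:sat}. Hence $\sup_k\cI_k$ is attained, and it lies between the $m$th partial sum and half that sum. Apply Theorem~\ref{thm:main}.
\end{proof}

Finally, suppose that only global identifiability is known.

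\begin{corollary}
Let all agents have $R\ge2$ draws per hypothesis and $M$ symbols. Let $K=\{x\in[0,1/64]^m:\sum_ix_i\ge\Delta\}$, where $0<\Delta\le m/64$. For $k\ge\max\{R,M\}$,
\[
\cI_k\asymp\min\Big\{R\Delta,\ \frac{R^2\Delta^2}{mM}\Big\}.
\]
\end{corollary}

\begin{proof}
The function $J(x)=\min\{nx,vx^2\}$ is within a factor $2$ of the convex increasing function that equals $vx^2$ for $x\le n/(2v)$ and $nx-n^2/(4v)$ afterwards. By Jensen's inequality, the minimum in~\eqref{eq:I} is within a factor $2$ of $mJ(\Delta/m)$. Here $n=R$ and $v=R(R-1)/M$.
\end{proof}

For fixed $\Delta$ and a fixed small error probability, each agent therefore needs order $\sqrt{mM}/\Delta$ draws. This parallels the square-root dependence on dimension in Gaussian signal detection~\cite{is}. With known models, uninformative agents can be ignored. With uncertain models, they raise the amount of evidence that everyone needs.

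\section{Conclusions}

We found the optimal worst-case error exponent of social learning with finite evidence, up to universal constants, and gave a rule that attains it over time-varying directed graphs. Agents contribute additively, and scarce evidence contributes quadratically. Cooperation can replace large training sets once each agent holds two samples per hypothesis, but the uncertain likelihood ratio does not guarantee this gain.

Three questions remain. We have not optimized the constants, and the sharp constant in the exponent is not determined here. Nonconvex knowledge about the separations, such as sparsity of the informative agents, is not covered. Finally, the transient $k_{\rm mix}$ is inherited from push-sum, and the general bound on it is exponential in $m$.

\end{document}
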